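\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,theorem,cite,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ru}{R_{\mathrm{u}}}

\allowdisplaybreaks

\begin{document}

\title{Linear Decentralized Coded Caching with Unboundedly Many Users: The Exact Trade-off Outside a Bounded Memory Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study decentralized coded caching with $N$ files and caches of size $M$, when the delivery rate must be guaranteed for any number of active users. We allow all \emph{linear} schemes, including those that prefetch combinations of different files, and we place no limit on the file size. For every $N$, we determine the optimal rate exactly for all $M$ outside an interval of length less than $5.01$ near $\sqrt{N}$. Above this interval, uncoded prefetching is optimal. Below it, the optimum is attained by coding across files, and the trade-off curve is the mirror image of the uncoded one in the line $R=M$. Inside the interval, we determine the optimal rate within $2/\sqrt{N}$, and exactly for $N=2$. We also show that linear coding within each file, such as maximum distance separable (MDS) coded prefetching, does not lower the guaranteed rate at any cache size.
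\end{abstract}

\section{Introduction}

Consider a server that holds $N$ files and reaches its users over a noiseless broadcast link \cite{MN14,MN15}. Each user has a cache of $M$ files, which is filled in a placement phase, before any request is known. Later, in a delivery phase, $K$ users each ask for one file, and the server broadcasts a message of $R$ files from which every one of them, with the help of its cache, recovers its request. In \emph{decentralized} coded caching \cite{MN15}, the caches are filled independently and without knowledge of $K$. A basic figure of merit is then the smallest rate that suffices however many users turn out to be active.

For uncoded prefetching, the exact rate memory trade-off is known in both the centralized and the decentralized setting \cite{WTP16,YMA18}. For coded prefetching, reference \cite{YMA19} determines the trade-off within a factor of $2.00884$. Exact results are available for few users, for cache sizes close to $0$ or $N$, and for libraries that are large compared with the number of users \cite{YMA19,CFL16,GV18,Tian18}. For linear schemes, sharper converse bounds are known for $N=K=3$ \cite{CX20}. When $N$ is fixed and $K$ grows, all ranges of exact optimality that we know of shrink to the end points $M=0$ and $M=N$.

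Two kinds of coded prefetching have been proposed. The first codes within each file. Wei and Ulukus \cite{WU18} let each user cache random symbols of an MDS coded version of each file, and improve on uncoded decentralized caching for finite $K$; see also \cite{RMM18,RMM19}. The second kind codes across files \cite{CFL16,TC18,GV18}. It gives gains for small caches and $K\geq N$, and was designed for a known set of users. Recent work \cite{Tun26a,Tun26b} carries several centralized schemes over to the case where the number of active users is known but their identities are not. As \cite{WU18} points out, in a decentralized network even this number is uncertain. It is therefore natural to ask when coded prefetching of either kind helps if $K$ is unrestricted, and by how much.

In this work, we answer this question for linear schemes, a class that contains all the schemes above. For every finite $N$, we find the exact trade-off outside a memory interval of bounded length. Uncoded prefetching is exactly optimal for $M\geq 2+\sqrt{N+4}$, whereas for $N\geq 9$ it is strictly suboptimal for $0<M\leq\sqrt{N}-1$. For small caches, an optimal scheme is obtained from the uncoded one by exchanging the roles of caches and broadcast messages. Such an exchange was used in \cite{AST19} for demand private caching with two files and two users. Our main contribution is the converse. It reveals the files one at a time, follows the uncertainty that the users retain about the broadcast, and accounts for the gain and the loss that coding across files causes at each step. The exact trade-off inside the remaining interval for $N\geq3$, and the trade-off for general nonlinear schemes, are not determined here.

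\section{System Model and Background}

There are $N\geq2$ files $W_1,\dots,W_N$, each of $F$ symbols from a finite field $\mathbb{F}_q$. The library $W=(W_1,\dots,W_N)$ is uniform on $\cL=(\mathbb{F}_q^F)^N$. We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$.

A \emph{linear decentralized scheme} with cache size $M$ specifies a probability distribution on linear maps $\phi$ from $\cL$ to at most $MF$ symbols. In the placement phase, user $k$ draws $\phi_k$ from this distribution, independently of $W$ and of the other users, and stores $Z_k=\phi_k(W)$. In the delivery phase, the server learns the maps and the requests $\mathbf{d}=(d_1,\dots,d_K)$ of the $K$ active users. It chooses a linear function of $W$, which the users know, and broadcasts its value $X$. User $k$ must recover $W_{d_k}$ from $(X,Z_k)$ without error. Let $R_K$ be the length of $X$ divided by $F$, maximized over $\mathbf{d}$ and then averaged over the maps. We call the prefetching \emph{intra-file} if each cached symbol depends on only one file.

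A pair $(M,R)$ is \emph{achievable} if, for every $K$ and every $\epsilon>0$, there is a linear decentralized scheme, with any $F$ and $q$, that has cache size at most $M+\epsilon$ and $R_K\leq R+\epsilon$. The server can always add fictitious users. Hence, by letting $K\to\infty$ and $\epsilon\to0$, we obtain a single sequence of placements whose limiting rate is at most $R$ for every number of users. We study
\begin{align}
R^*(M)\triangleq\min\{R:(M,R)\text{ is achievable}\},\qquad 0\leq M\leq N .
\end{align}

A \emph{$K$-user code} is the centralized counterpart of a scheme. It consists of $K$ fixed linear caches and one linear message for each $\mathbf{d}\in[N]^K$, and its rate is the largest normalized message length. For $K\geq N$ and $t\in\{0,\dots,K\}$, the binary $K$-user code of \cite{YMA18} splits each file into equal subfiles indexed by the $t$-subsets of the users, and each user stores the subfiles whose index contains it. This code has cache size $Nt/K$ and rate
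\begin{align}\label{eq:yma}
\frac{\binom{K}{t+1}-\binom{K-N}{t+1}}{\binom{K}{t}}=\sum_{i=1}^N\frac{\binom{K-i}{t}}{\binom{K}{t}}\leq \Ru\Big(\frac{Nt}{K}\Big),
\qquad\text{where}\qquad
\Ru(M)\triangleq\sum_{i=1}^N\Big(1-\frac MN\Big)^i .
\end{align}
The function $\Ru$ is also the optimal decentralized rate under uncoded prefetching for $K\geq N$ \cite{YMA18}. It is a decreasing bijection of $[0,N]$, and for $M>0$,
\begin{align}\label{eq:Ru}
\Big(\frac NM-1\Big)\big(1-e^{-M}\big)\leq \Ru(M)=\Big(\frac NM-1\Big)\Big(1-\Big(1-\frac MN\Big)^N\Big)\leq\frac NM-1 .
\end{align}

\section{The Rate Memory Trade-off}

We begin with two examples, which show the ideas behind the scheme and the converse.

\begin{example}\label{ex:exchange}
\normalfont Let $N=2$. Uncoded prefetching achieves $(M,R)=(1,\frac34)$. A decoder takes two strings, a cache and a message, and it does not matter which of them arrived first. We may therefore let each user store one of the \emph{messages} of a very large uncoded system, and let the server broadcast one of its \emph{caches}. The server needs a cache that yields the right file with each of the stored messages, and a large enough system contains one. This gives the pair $(\frac34,1)$, whereas $\Ru(\frac34)=\frac{65}{64}$. The prefetching now mixes the files, and the delivery is uncoded. \QEDA
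\end{example}

\begin{example}\label{ex:converse}
\normalfont Let $N=2$, and suppose that each user stores half of each of the files $A$ and $B$. Let many users request each file. Given $A$, the message must still carry $\frac12$ of a file about $B$. If the caches of the users who request $A$ are spread evenly over $B$, then a typical one among them knows at most half of this content. That user sees $\frac14$ of a file of interference and needs $\frac12$ of a file for itself, which suggests $R\geq\frac34$. A proof has to deal with two difficulties. The caches may favor a common subspace, and they may mix the files, so that revealing $A$ tells a user more about $B$. \QEDA
\end{example}

The next lemma makes Example~\ref{ex:exchange} precise.

\begin{lemma}\label{lem:sym}
A pair $(M,R)$ is achievable if and only if, for all $K$ and $\epsilon>0$, there is a $K$-user code with cache size at most $M+\epsilon$ and rate at most $R+\epsilon$. Moreover, $(M,R)$ is achievable if and only if $(R,M)$ is.
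\end{lemma}
\begin{Proof}
A scheme gives a $K$-user code when we fix a realization of the $K$ maps whose rate is at most the average. Conversely, take a $K'$-user code, and let each user pick one of its $K'$ caches uniformly at random. With probability at least $1-K^2/K'$, the $K$ active users pick distinct indices, and the code serves them. Otherwise, the server sends the library. The extra rate is at most $NK^2/K'$, which vanishes as $K'\to\infty$.

For the second claim, take a code with $N^K$ users, and label them by the vectors $\mathbf{d}\in[N]^K$. Let $Z_{\mathbf{d}}$ be the cache of user $\mathbf{d}$. For $k\in[K]$, let $X^{(k)}$ be the message that is sent when each user $\mathbf{d}$ requests file $d_k$. Then $(X^{(k)},Z_{\mathbf{d}})$ determines $W_{d_k}$ for all $k$ and $\mathbf{d}$. Thus, the caches $X^{(k)}$ and the messages $Z_{\mathbf{d}}$ form a $K$-user code with cache size and rate exchanged.
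\end{Proof}

Algorithm~\ref{alg} applies this construction to the code in \eqref{eq:yma}. As $K'\to\infty$, it achieves the pairs $(M,R)=(z+z^2+\dots+z^N,\,N(1-z))$ for $0\leq z\leq1$. For comparison, the scheme of \cite{TC18} tends to $(z+(N-1)z^2,\,N(1-z))$ as the number of users grows, so the two agree for $N=2$.

\begin{algorithm}
\caption{Decentralized caching with caches and messages exchanged}\label{alg}
\begin{algorithmic}[1]
\Procedure{Coded Prefetching}{$K',t$}
\State take the code in \eqref{eq:yma} with parameter $t$ for the virtual users $\mathbf{v}\in[N]^{K'}$
\State each real user independently picks a uniform label $i\in[K']$
\State it stores the message that the code sends when each virtual user $\mathbf{v}$ requests file $v_i$
\EndProcedure
\Procedure{Delivery}{$d_1,\dots,d_K$}
\If{the labels $i_1,\dots,i_K$ of the active users are distinct}
\State choose $\mathbf{v}$ with $v_{i_k}=d_k$ for all $k$, and send the cache of virtual user $\mathbf{v}$
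\Else
\State send the library
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

We now state the main result. Define
\begin{align}
M_0=\min\Big\{\frac N2,\ 2+\sqrt{N+4}\Big\},\qquad M_1=\Ru(M_0),\qquad
\bar R(M)=\begin{cases}
\frac{N}{M+1}, & M\leq\sqrt N-1,\\
2\sqrt N-1-M, & \sqrt N-1\leq M\leq\sqrt N,\\
\frac NM-1, & M\geq\sqrt N .
\end{cases}
\end{align}

\begin{theorem}\label{thm}
Consider linear decentralized caching with $N\geq2$ files and an unrestricted number of users. Then
\begin{align}\label{eq:exact}
R^*(M)=\begin{cases}
\Ru^{-1}(M), & 0\leq M\leq M_1,\\
\Ru(M), & M_0\leq M\leq N,
\end{cases}
\end{align}
and $M_0-M_1<5.01$. Furthermore, for all $M\in[0,N]$,
\begin{align}\label{eq:approx}
\bar R(M)-\frac{1}{2\sqrt N}\max\Big\{1,\frac{N}{(M+1)^2}\Big\}\leq R^*(M)\leq\bar R(M),
\end{align}
and these two bounds differ by less than $2/\sqrt N$ on $[M_1,M_0]$. For $N=2$, we have $R^*(M)=\frac74-M$ on $[M_1,M_0]=[\frac34,1]$.
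\end{theorem}

\begin{corollary}\label{cor}
If the prefetching is restricted to be linear and intra-file, then the optimal rate for an unrestricted number of users is $\Ru(M)$ for all $M$. In contrast, $R^*(M)<\Ru(M)$ whenever $N\geq9$ and $0<M\leq\sqrt N-1$.
\end{corollary}

Thus, the gain of MDS coded prefetching in \cite{WU18} is an effect of finite $K$, and no other linear code within the files retains a gain as $K\to\infty$. By Lemma~\ref{lem:sym}, Theorem~\ref{thm} also describes the limit of the optimal \emph{centralized} linear trade-off as $K\to\infty$. The lemmas of the next section use only the linearity of the caches. Consequently, the optimality of $\Ru$ for $M\geq M_0$, and the first part of Corollary~\ref{cor}, hold even if the broadcast is a nonlinear function of the library.

\section{Converse}

Fix a scheme with cache size $M$ and an integer $s\geq2$. Let $K=Ns$ users be active, with $s$ of them requesting each file, and let $X$ be the message. Let $Q_k=\ker\phi_k$, and let $Q$ be a random subspace with the same distribution. Let $\pi_n$ be the projection of $\cL$ onto file $n$. For $J\subseteq[N]$, let $\cL_J$ be the subspace on which all files outside $J$ are zero. For a fixed subspace $U\subseteq\cL$, define
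\begin{align}
U^n=U\cap\ker\pi_n,\qquad h(U)=\frac{\dim U}{F},\qquad u(U)=\E\,h(U\cap Q),\qquad m(U)=h(U)-u(U).
\end{align}
Suppose that the coset $W+U$ is revealed. Then $h(U)$ is the remaining uncertainty about the library, $m(U)$ is the part of it that an average cache resolves, and $u(U)$ is the rest. Revealing $W_n$ as well replaces $U$ by $U^n$. The functions $h$, $u$ and $m(U)=\E\dim\phi(U)/F$ are nondecreasing under inclusion, and $u(\cL)\geq N-M$.

For each realization of the maps $\phi_k$, let $\sigma(U)=H(X\mid W+U)/F$, with logarithms to base $q$, and let $\rho(U)=\E\,\sigma(U)$. Then $\sigma(\{0\})=0$ and $\rho(\cL)\leq R_K$. We use the following three properties:
\begin{align}
&0\leq\sigma(V)-\sigma(U)\leq h(V)-h(U) &&\text{if } U\subseteq V, \label{eq:lip}\\
&\sigma(U+V)+\sigma(U\cap V)\leq\sigma(U)+\sigma(V), \label{eq:sub}\\
&\sigma(U)\geq h(U\cap Q_k)-h(U^n\cap Q_k)+\sigma(U^n\cap Q_k) &&\text{if } d_k=n. \label{eq:dec}
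\end{align}
Property \eqref{eq:lip} holds because $W+U$ determines $W+V$ and has entropy $\dim V-\dim U$ given $W+V$. For \eqref{eq:sub}, write $F\sigma(U)=H(X,W+U)-\operatorname{codim}U$. The cosets $W+U$ and $W+V$ together determine $W+(U\cap V)$, and each of them determines $W+(U+V)$. Hence, the first term is submodular, while the second is modular. For \eqref{eq:dec}, start from $\sigma(U)\geq\sigma(U\cap Q_k)$. The coset $Y=W+(U\cap Q_k)$ determines $Z_k$, so $H(X\mid Y)=H(W_n\mid Y)+H(X\mid Y,W_n)$, which is $F$ times the right hand side.

\subsection{A Recursion for the Entropy of the Broadcast}

To handle the first difficulty in Example~\ref{ex:converse}, we sort a subspace into layers according to how well the population knows them. For a subspace $V$ and $y\in[0,1]$, let $V_y$ be a subspace of $V$ that maximizes $u(\cdot)-y\,h(\cdot)$, chosen piecewise constant in $y$. This is the usual Harder--Narasimhan construction \cite{HN75}. By maximality,
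\begin{align}\label{eq:max}
u(V_y)-u(D)\geq y\,\big(h(V_y)-h(D)\big)\qquad\text{for every subspace } D\subseteq V .
\end{align}
The maximum value $g(y)=u(V_y)-y\,h(V_y)$ is convex and piecewise linear, with $g(0)=u(V)$ and $g(1)=0$, and $-h(V_y)$ is a subgradient of $g$ at $y$. Therefore, $h(V_y)$ is nonincreasing in $y$, and
\begin{align}\label{eq:int}
\int_0^1h(V_y)\,dy=u(V),\qquad \int_0^1u(V_y)\,dy=\int_0^1 2y\,h(V_y)\,dy,
\end{align}
where the second identity uses $\int_0^1g(y)\,dy=\int_0^1y\,h(V_y)\,dy$, obtained by integrating by parts.

Let $\eta=\sqrt{(\ln s)/s}$, $\epsilon_s=N(\eta+2/s)$, and $\rho_j(U)=\rho(U)+j\epsilon_s$. Note that $\epsilon_s$ does not depend on the scheme. The next lemma is an averaging inequality of the Shearer and Brascamp--Lieb type \cite{CGFS86,BCCT10}. We prove it directly, since the message depends on the same random caches over which we average. Similar chains of sums and intersections appear in the converse for linear regenerating codes in \cite{PK15}.

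\begin{lemma}\label{lem:rec}
For every subspace $U$, every $n\in[N]$ and every $j\geq0$,
\begin{align}\label{eq:rec}
\rho_{j+1}(U)\geq u(U)-u(U^n)+\int_0^1\rho_j\big((U^n)_y\big)\,dy .
\end{align}
\end{lemma}
\begin{Proof}
Let $V=U^n$, and number the users who request file $n$ as $1,\dots,s$. By averaging \eqref{eq:dec} over these users and over the maps, it suffices to show that
\begin{align}\label{eq:shearer}
\frac1s\sum_{k=1}^s\E\,\sigma(V\cap Q_k)\geq\int_0^1\rho(V_y)\,dy-\epsilon_s .
\end{align}
For a subspace $A$, define $C_0^k(A)=A$ for $k\geq0$, $C_l^0(A)=\{0\}$ for $l\geq1$, and
\begin{align}
C_l^k(A)=C_l^{k-1}(A)+\big(C_{l-1}^{k-1}(A)\cap Q_k\big),\qquad k,l\geq1 .
\end{align}
By induction, these subspaces decrease in $l$, increase with $A$, and are zero for $l>k$. The two summands above intersect in $C_l^{k-1}(A)\cap Q_k$. For $A=V$, property \eqref{eq:sub} therefore gives
\begin{align*}
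\sigma(C_l^k)\leq\sigma(C_l^{k-1})+\sigma(C_{l-1}^{k-1}\cap Q_k)-\sigma(C_l^{k-1}\cap Q_k).
\end{align*}
Summing over $l\geq1$ and then over $k$, we obtain
\begin{align}\label{eq:uncross}
\sum_{l=1}^s\sigma\big(C_l^s(V)\big)\leq\sum_{k=1}^s\sigma(V\cap Q_k).
\end{align}

Next, fix $y$, take $A=V_y$, and let $S_l^k=\sum_{i=1}^l\big(h(A)-h(C_i^k(A))\big)$. The same computation with the modular function $h$ gives, for $l\geq1$,
\begin{align*}
S_l^{k-1}-S_l^k=h(A\cap Q_k)-h\big(C_l^{k-1}(A)\cap Q_k\big).
\end{align*}
Since $Q_k$ is independent of $Q_1,\dots,Q_{k-1}$, the conditional mean of the right hand side is $u(A)-u(C_l^{k-1}(A))$. By \eqref{eq:max}, this is at least $y(S_l^{k-1}-S_{l-1}^{k-1})$. Thus,
\begin{align*}
\E S_l^k\leq(1-y)\,\E S_l^{k-1}+y\,\E S_{l-1}^{k-1},\qquad S_l^0=l\,h(A),\qquad S_0^k=0 .
\end{align*}
By induction on $k$, we get $\E S_l^k\leq h(A)\,\E(l-\mathrm{Bin}(k,y))^+$. If $y\geq l/s+\eta$, Hoeffding's inequality gives $\E S_l^s\leq Ns\,e^{-2\eta^2s}=N/s$. Also, $\sigma(C_l^s(V))\geq\sigma(C_l^s(A))\geq\sigma(A)-S_l^s$ by \eqref{eq:lip}. Hence,
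\begin{align*}
\E\,\sigma\big(C_l^s(V)\big)\geq\rho(V_y)-N/s\qquad\text{for all } y\geq l/s+\eta,
\end{align*}
where we set $V_y=\{0\}$ for $y>1$. Integrate this over $y\in[\frac ls+\eta,\frac{l+1}s+\eta]$ and sum over $l\in[s]$. The omitted range $[0,\frac1s+\eta]$ contributes at most $N(\frac1s+\eta)$ to $\int_0^1\rho(V_y)\,dy$. Together with \eqref{eq:uncross}, this proves \eqref{eq:shearer}.
\end{Proof}

\subsection{Measuring the Coding across Files}

To handle the second difficulty in Example~\ref{ex:converse}, define
\begin{align}
\xi(U)=\frac1F\sum_{n=1}^N\dim\pi_nU-h(U),\qquad \bar\xi(U)=\E\,\xi(U\cap Q),\qquad p(U)=\min\{\bar\xi(U),m(U)\}.
\end{align}
With $\widehat U=\bigoplus_n\pi_nU\supseteq U$, we have $F\xi(U)=\dim(\widehat U/U)\geq0$. In particular, $p(\cL)=0$ for intra-file prefetching.

\begin{lemma}\label{lem:mix}
For all subspaces $U\subseteq V$ and all $n$, we have $p(V^n)\leq p(V)$ and $\bar\xi(U)\leq\xi(U)+p(V)$.
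\end{lemma}
\begin{Proof}
When a subspace $A$ is replaced by $A^n$, its dimension drops by $\dim\pi_nA$, its $n$th projection becomes zero, and no other projection grows. Hence, $\xi(A^n)\leq\xi(A)$. Taking $A=V\cap Q$, and recalling that $m$ is monotone, gives the first claim.

For any subspaces $A$ and $A'$, we have $\widehat{A\cap A'}\subseteq\widehat A\cap\widehat{A'}$, and the natural map from $\widehat A\cap\widehat{A'}$ to $(\widehat A/A)\oplus(\widehat{A'}/A')$ has kernel $A\cap A'$. Hence, $\xi(A\cap A')\leq\xi(A)+\xi(A')$. Taking $A=U$ and $A'=V\cap Q$ gives $\bar\xi(U)\leq\xi(U)+\bar\xi(V)$. Finally, $\pi_n(U\cap Q)\subseteq\pi_nU$ gives $\bar\xi(U)\leq\xi(U)+m(U)\leq\xi(U)+m(V)$.
\end{Proof}

The following lemma turns a linear bound for $j$ files into one for $j+1$ files.

\begin{lemma}\label{lem:step}
Let $j\geq1$, $|J|=j+1$ and $U\subseteq\cL_J$. Let $\Lambda,B,\theta,T\geq0$, and suppose that for each $n\in J$, the subspaces $A_y=(U^n)_y$ satisfy
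\begin{align}\label{eq:hyp}
\int_0^1\rho_j(A_y)\,dy\geq\frac1j\int_0^1\Big(\Lambda u(A_y)-Bh(A_y)-2\Lambda(y-\theta)^+h(A_y)\Big)dy-T .
\end{align}
Then, with $\Lambda'=1+2\theta\Lambda-B$ and $B'=\theta^2\Lambda$,
\begin{align}\label{eq:step}
\rho_{j+1}(U)\geq\frac{\Lambda'u(U)-B'h(U)}{j+1}-\frac{(\Lambda'-j-1)\,\bar\xi(U)-B'\xi(U)}{j(j+1)}-T .
\end{align}
\end{lemma}
\begin{Proof}
We have $y-(y-\theta)^+=\theta-(\theta-y)^+$ and $h(A_y)\leq h(U^n)$. By \eqref{eq:int}, the integral on the right hand side of \eqref{eq:hyp} is therefore at least $(2\theta\Lambda-B)u(U^n)-\theta^2\Lambda h(U^n)$. Lemma~\ref{lem:rec} gives
\begin{align*}
\rho_{j+1}(U)\geq u(U)-u(U^n)+\frac{(\Lambda'-1)u(U^n)-B'h(U^n)}{j}-T .
\end{align*}
Now average over $n\in J$, using $\sum_{n\in J}h(U^n)=j\,h(U)-\xi(U)$ and $\sum_{n\in J}u(U^n)=j\,u(U)-\bar\xi(U)$.
\end{Proof}

\subsection{The Exact Bound}

Fix $\mu\in(0,1]$, and let $\nu=1-\mu$. Define $\Lambda_0=0$, and for $j\geq1$, $\Lambda_j=\sum_{i=1}^ji\nu^{i-1}$ and $B_j=\nu^2\Lambda_{j-1}$. The line $z\mapsto\Lambda_jz-B_j$ is the tangent at $z=\nu$ to the function $z+z^2+\dots+z^j$, which is convex on $[0,1]$. We have
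\begin{align}\label{eq:LB}
\Lambda_{j+1}=1+2\nu\Lambda_j-B_j,\qquad B_j\geq\Lambda_j-j,\qquad \Lambda_j\leq\Lambda_{j+1}\leq\mu^{-2}.
\end{align}
The first relation follows by comparing coefficients, the second by evaluating the tangent at $z=1$, and the third by summing the series.

In \eqref{eq:step}, coding across files weakens the bound when $\Lambda_{j+1}>j+1$, and strengthens it when $\Lambda_{j+1}<j+1$. The latter happens once the number of files exceeds $\mu^{-2}$, which is the origin of the threshold $\sqrt N$. We keep the balance of these effects in the sequence
\begin{align}\label{eq:kappa}
\kappa_1=0,\qquad \kappa_{j+1}=(c\,\kappa_j+\delta_j)^+,\qquad\text{where}\qquad c=\nu+\frac\mu4,\qquad \delta_j=\frac{\Lambda_{j+1}-j-1}{j(j+1)} .
\end{align}

\begin{lemma}\label{lem:kappa}
We have $j\kappa_j\leq\Lambda_j$ for all $j\geq1$. If $N\mu\geq M_0$, then $\kappa_N=0$.
\end{lemma}
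\begin{Proof}
The first claim follows by induction from \eqref{eq:kappa}, provided that
\begin{align*}
E_j\triangleq(j-1)\Lambda_{j+1}-(j+1)(c\Lambda_j-1)=(j+1)\Big(\tfrac34\mu\Lambda_j+1+(j-1)\nu^j\Big)-2\Lambda_j
\end{align*}
is nonnegative. Indeed, $E_1=\frac32\mu$, and $\Lambda_j\geq\nu^jj(j+1)/2$ gives
\begin{align*}
E_{j+1}-E_j=\tfrac34\mu\Lambda_j+\tfrac14\mu\nu^j(j+2)(3-j)+1-\nu^j\geq\tfrac18\mu\nu^j(j^2+5j+12)\geq0 .
\end{align*}

We turn to the second claim. If $\mu\geq\frac12$, then $i\nu^{i-1}\leq1$ for all $i$, so every $\delta_j\leq0$ and every $\kappa_j=0$. Otherwise, $N\mu\geq2+\sqrt{N+4}$, so that $a\triangleq(N\mu)^2-N\geq4N\mu$. Hence,
\begin{align}\label{eq:a}
\mu^2=\frac1N+\frac a{N^2},\qquad \frac1a+\frac1N=\frac{N\mu^2}{a}\leq\frac\mu4 .
\end{align}
Let $\psi_j=j\kappa_j/\Lambda_j\leq1$ and $b_j=a(\frac1j-\frac1N)$. We show by induction that $\psi_j\leq b_j$ for $j\leq N$, which suffices since $b_N=0$. The case $j=1$ is clear. The step to $j+1\leq N$ is clear if $\kappa_{j+1}=0$ or $b_{j+1}\geq1$. In the remaining case, $\frac1{j+1}<\frac1a+\frac1N\leq\frac\mu4$. By \eqref{eq:LB}, \eqref{eq:kappa} and the definition of $b_j$,
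\begin{align*}
\frac j{j+1}\psi_{j+1}\leq c\,b_j+\frac1{j+1}-\mu^2,\qquad \frac j{j+1}b_{j+1}=b_j-\frac{b_j}{j+1}-\frac a{(j+1)^2}.
\end{align*}
Subtracting and using \eqref{eq:a}, we obtain
\begin{align*}
\frac j{j+1}(b_{j+1}-\psi_{j+1})\geq b_j\Big(\frac{3\mu}4-\frac1{j+1}\Big)-b_{j+1}\Big(\frac1a+\frac1N+\frac1{j+1}\Big)\geq\frac\mu2(b_j-b_{j+1})\geq0,
\end{align*}
which completes the induction.
\end{Proof}

\begin{lemma}\label{lem:main}
For every $J\subseteq[N]$ with $|J|=j\geq1$ and all subspaces $U\subseteq V\subseteq\cL_J$,
\begin{align}\label{eq:main}
\rho_j(U)\geq\ell_j(U)-\kappa_j\,p(V),\qquad\text{where}\qquad \ell_j(U)=\frac{\Lambda_ju(U)-B_jh(U)}{j}.
\end{align}
\end{lemma}
\begin{Proof}
For $J=\{n\}$, we have $U^n=\{0\}$, and Lemma~\ref{lem:rec} gives $\rho_1(U)\geq u(U)=\ell_1(U)$. Assume the claim for $j$, and let $|J|=j+1$ and $U\subseteq V\subseteq\cL_J$. Put $P=\min\{p(U),p(V)\}$. Fix $n\in J$, and let $A_y=(U^n)_y$, so that $A_y\subseteq U^n\subseteq V^n\subseteq\cL_{J\setminus\{n\}}$.

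For $y\leq c$, we apply the induction hypothesis to the pairs $A_y\subseteq U^n$ and $A_y\subseteq V^n$. By Lemma~\ref{lem:mix},
\begin{align}\label{eq:low}
\rho_j(A_y)\geq\ell_j(A_y)-\kappa_jP .
\end{align}
For $y>c$, we apply it to the pair $A_y\subseteq A_y$. By \eqref{eq:max} with $D=\{0\}$, we have $p(A_y)\leq m(A_y)\leq(1-y)h(A_y)\leq\mu h(A_y)$. By Lemma~\ref{lem:kappa},
\begin{align}\label{eq:high}
\rho_j(A_y)\geq\ell_j(A_y)-\frac{\Lambda_j}{j}\,\mu\,h(A_y).
\end{align}
We claim that
\begin{align}\label{eq:pay}
\int_\nu^1\Big(2(y-\nu)-\mu\,\mathbf{1}\{y>c\}\Big)h(A_y)\,dy\geq0 .
\end{align}
The expression in the large parentheses is nonnegative on $[\nu,c]$, where its integral is $\mu^2/16$. It is nonpositive on $(c,\nu+\frac\mu2]$, where its integral is $-\mu^2/16$, and it is nonnegative afterwards. Since $h(A_y)$ is nonnegative and nonincreasing, \eqref{eq:pay} follows.

Relations \eqref{eq:low}--\eqref{eq:pay} establish \eqref{eq:hyp} with $(\Lambda,B,\theta,T)=(\Lambda_j,B_j,\nu,c\kappa_jP)$. Here, $\Lambda'=\Lambda_{j+1}$ and $B'=B_{j+1}\geq j(j+1)\delta_j^+$ by \eqref{eq:LB}. Lemma~\ref{lem:step} thus gives
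\begin{align*}
\ell_{j+1}(U)-\rho_{j+1}(U)\leq\delta_j\,\bar\xi(U)-\delta_j^+\,\xi(U)+c\kappa_jP .
\end{align*}
If $\delta_j\geq0$, the right hand side is at most $(\delta_j+c\kappa_j)p(V)$ by Lemma~\ref{lem:mix}. If $\delta_j<0$, it is at most $(\delta_j+c\kappa_j)P$, because $\bar\xi(U)\geq P$. In both cases, it is at most $\kappa_{j+1}p(V)$.
\end{Proof}

\subsection{A Bound for the Remaining Interval}

We can also vary $\theta$ from step to step, so that coding across files never weakens the bound. Let $\zeta_1=0$, and $\zeta_j=1/(4j+1)$ for $j\geq2$.

\begin{lemma}\label{lem:window}
For $|J|=j\geq1$, $U\subseteq\cL_J$ and every real $t\in[1,\sqrt j]$, we have $j\rho_j(U)\geq t^2u(U)-(t-1+\zeta_j)^2h(U)$.
\end{lemma}
\begin{Proof}
For $j=1$, this is again $\rho_1(U)\geq u(U)$. Assume the claim for $j$, and let $t'\in[1,\sqrt{j+1}]$. Put
\begin{align*}
t=\min\{t',\sqrt j\},\qquad \Lambda=t^2,\qquad B=(t-1+\zeta_j)^2,\qquad \theta=\frac{t'^2-1+B}{2t^2}.
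\end{align*}
By the induction hypothesis, \eqref{eq:hyp} holds with $T=0$. Since $\Lambda'=t'^2\leq j+1$, Lemma~\ref{lem:step} gives $(j+1)\rho_{j+1}(U)\geq t'^2u(U)-(\theta t)^2h(U)$. Moreover,
\begin{align*}
\theta t=t'-1+z,\qquad\text{where}\qquad z=\frac{(t'-t)^2+2(t-1)\zeta_j+\zeta_j^2}{2t}\geq0 .
\end{align*}
It remains to check that $z\leq\zeta_{j+1}$. For $j=1$, we have $z\leq(\sqrt2-1)^2/2<\frac19$. For $j\geq2$, we have $(t'-t)^2\leq(\sqrt{j+1}+\sqrt j)^{-2}\leq\zeta_j$, and so
\begin{align*}
z\leq\zeta_j\Big(1-\frac{1-\zeta_j}{2\sqrt j}\Big)=\zeta_j\Big(1-\frac{2\sqrt j}{4j+1}\Big)\leq\zeta_j\Big(1-\frac4{4j+5}\Big)=\zeta_{j+1}.
\end{align*}
The last inequality is $\sqrt j\,(4j+5)\geq8j+2$. It is clear for $j\geq4$, and it reads $13\sqrt2\geq18$ and $17\sqrt3\geq26$ for $j=2$ and $j=3$.
\end{Proof}

\subsection{Proofs of Theorem~\ref{thm} and Corollary~\ref{cor}}

\begin{Proof}[Proof of Theorem~\ref{thm}]
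By \eqref{eq:yma} and Lemma~\ref{lem:sym}, binary schemes achieve $(x,\Ru(x))$ and $(\Ru(x),x)$ for all $x\in[0,N]$. This gives the achievability of \eqref{eq:exact}. By \eqref{eq:Ru}, it also gives $R^*(M)\leq\frac NM-1$ and $R^*(M)\leq\frac N{M+1}$. Memory sharing between $(\sqrt N-1,\sqrt N)$ and $(\sqrt N,\sqrt N-1)$ completes the upper bound in \eqref{eq:approx}. For $N=2$, memory sharing between $(\frac34,1)$ and $(1,\frac34)$ achieves $\frac74-M$.

For the converse, let $x\in[M_0,N]$ and $\mu=x/N$. Lemmas~\ref{lem:kappa} and \ref{lem:main}, with $U=V=\cL$, show that every scheme with cache size $M$ has $R_{Ns}+N\epsilon_s\geq\Lambda_N(1-\frac MN)-B_N$. Letting $s\to\infty$, every achievable pair $(M,R)$ satisfies
\begin{align}\label{eq:tangent}
R\geq\Ru(x)+\frac{\Lambda_N}{N}(x-M),\qquad M\geq\Ru(x)+\frac{\Lambda_N}{N}(x-R),
\end{align}
where the second inequality follows from the first by Lemma~\ref{lem:sym}. For $M\geq M_0$, take $x=M$ in the first inequality. For $M\leq M_1$, take $x=\Ru^{-1}(M)$ in the second. This proves \eqref{eq:exact}. For $N=2$ and $x=1$, the first inequality reads $R\geq\frac74-M$.

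In the same way, Lemma~\ref{lem:window} and $2(t-1)\zeta_N+\zeta_N^2\leq2t\zeta_N<\frac1{2\sqrt N}$ give, for all $t\in[1,\sqrt N]$,
\begin{align*}
R\geq2t-1-\frac{t^2M}N-\frac1{2\sqrt N},\qquad M\geq2t-1-\frac{t^2R}N-\frac1{2\sqrt N}.
\end{align*}
For $M\geq\sqrt N-1$, take $t=\min\{N/M,\sqrt N\}$ in the first inequality. For $M\leq\sqrt N-1$, take $t=M+1$ in the second. This proves the lower bound in \eqref{eq:approx}.

Finally, we consider the interval $[M_1,M_0]$. If $N\leq12$, then $M_0=N/2$ and $M_1=1-2^{-N}$. If $N\geq12$, then $M_0\geq6$ and $N=M_0(M_0-4)$, so \eqref{eq:Ru} gives $M_1\geq(M_0-5)(1-e^{-M_0})>M_0-5.01$. In both cases, $M_0-M_1<5.01$ and $N<4(M_1+1)^2$. Hence, the gap in \eqref{eq:approx} is less than $2/\sqrt N$ on this interval.
\end{Proof}

\begin{Proof}[Proof of Corollary~\ref{cor}]
For intra-file prefetching, $p(\cL)=0$. Lemma~\ref{lem:main} then gives the first inequality in \eqref{eq:tangent} for every $x\in(0,N]$, whatever the value of $\kappa_N$. Letting $x\to M$ gives $R\geq\Ru(M)$, which uncoded prefetching achieves.

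For the second claim, recall that $R^*(M)\leq\frac N{M+1}$. The lower bound in \eqref{eq:Ru} exceeds $\frac N{M+1}$ if and only if $N>(M+1)G(M)$, where
\begin{align*}
G(M)=\frac{M(e^M-1)}{e^M-1-M}=M+\frac{M^2}{e^M-1-M}.
\end{align*}
This is the mean of a Poisson variable with parameter $M$ conditioned on being at least $2$, so it increases with $M$. For $M\leq2$, we get $(M+1)G(M)\leq3G(2)<9\leq N$. For $2\leq M\leq\sqrt N-1$, we have $e^M>1+M+M^2$, so $(M+1)G(M)<(M+1)^2\leq N$.
\end{Proof}

\section{Numerical Results}

We evaluate Theorem~\ref{thm} for the two library sizes used in the numerical study of \cite{WU18}. For $N=100$, we have $M_1\approx7.198$ and $M_0\approx12.198$, and Table~\ref{tab} lists the rates. For $M=2$, no linear intra-file prefetching can guarantee a rate below $42.50$ for all numbers of users. Coding across files lowers this to $33.33$, and no linear scheme does better. For $M=10$, which lies in the remaining interval, the two bounds differ by about $0.05$.

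\begin{table}[h]
\centering
\caption{Optimal linear rates for $N=100$ and an unrestricted number of users.}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
Cache size $M$ & $1$ & $2$ & $4$ & $7$ & $10$ & $13$ & $20$\\
\hline
Uncoded or intra-file prefetching, $\Ru(M)$ & $62.76$ & $42.50$ & $23.60$ & $13.28$ & $9.00$ & $6.69$ & $4.00$\\
\hline
All linear schemes, $R^*(M)$ & $50.00$ & $33.33$ & $20.00$ & $12.50$ & $8.95$ to $9.00$ & $6.69$ & $4.00$\\
\hline
\end{tabular}
\end{table}

For $N=20$, we have $M_0\approx6.90$. In particular, for $M=12$, uncoded prefetching attains the optimal guaranteed rate $R^*(12)\approx0.667$, although MDS coded prefetching improves on it when only $K=4$ users are active \cite{WU18}.

\section{Conclusion}

We determined the exact rate memory trade-off of linear decentralized coded caching with an unrestricted number of users, for every number of files and every cache size outside an interval of length less than $5.01$. On one side of the interval, uncoded caches with a coded broadcast are optimal. On the other side, coded caches with an uncoded broadcast are optimal. It remains open whether memory sharing between these two families is optimal inside the interval for $N\geq3$, and whether nonlinear prefetching can do better.

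\end{document}
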